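# Graph Search in CorePyPM and its Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

PyPM is a pattern language for the computation graphs of AI compilers. Its formal core, CorePyPM, treats these graphs as trees and matches patterns with a backtracking machine. Real graphs share subgraphs, and sharing can make the obvious pattern for "a given operator occurs below this node" take exponential time. We ask whether any pattern performs this search in polynomial time on that machine.

If guards see only local attributes, namely a node's operator and unique identifier, the answer is no. Every pattern for the task needs $n^{\Omega(\log n/\log\log n)}$ steps on some graph with at most $n$ nodes. The bound uses no complexity assumption and places no limit on the machine's memory. It is nearly tight, since a guard-free pattern finds the operator in $n^{O(\log n)}$ steps. With one extra transition, which discards a saved alternative, $O(n^3)$ steps suffice.

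## 1 Introduction

An AI compiler often needs to know what a tensor depends on. Before it precomputes a subgraph, for example, it must check that the model's input does not occur there. A general-purpose program does this in linear time by remembering the nodes it has visited.

PyPM, introduced by Cutler, Collins, Fan, Ravishankar and Grover [1], lets compiler engineers write such checks as patterns. Patterns may be recursive, take parameters, compare subgraphs and try alternatives. The calculus CorePyPM gives them an algorithmic semantics, which we call *the matcher*.

The calculus replaces a graph by the tree it unfolds to. With residual connections, that tree can be exponentially larger than the graph, and a carelessly written pattern will walk all of it. Our question is whether care can help. **Is there any pattern with which the matcher searches a shared graph in polynomial time?**

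### Graph Search, in PyPM and Elsewhere

The closest classical model is the jumping automaton on graphs, which moves pebbles along edges [2, 3]. Edmonds, Poon and Achlioptas [4] proved that such automata need time $n^{\Omega(\log n)}$ for directed reachability if their space is $O(n^{1-\delta})$ for a fixed $\delta>0$. The space restriction is essential to that theorem.

The matcher has no such restriction. Its continuation can hold every visited node, and its backtracking stack can hold any number of continuations. It can therefore inspect a list of visited nodes and then restore the list. Section 4.3 shows that it is one transition short of a polynomial-time search.

We use a different weakness: the matcher reaches an alternative only after exhausting all earlier ones. To our knowledge, the result is the first superpolynomial reachability bound for all programs in a pointer model with unbounded recursion and backtracking.

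### Contributions

We work over one binary operator and two constants.

1. We prove that every search pattern with local attributes needs $n^{\Omega(\log n/\log\log n)}$ steps in the worst case. The bound stays superpolynomial if a new pattern of size $n^{o(1)}$ is generated for each $n$ (Theorem 1).
2. We give a guard-free pattern that reports its answer through a variable binding in $n^{O(\log n)}$ steps. Reporting by success or failure is possible within the same bound using identifier guards, but takes exponential time without guards (Theorems 5 and 6).
3. We show that a transition which discards a saved alternative reduces the cost to $O(n^3)$ (Theorem 7).

The factor $\log\log n$ between the two exponents remains open.

## 2 The Problem Explained Via Examples

Our operators are a binary `f` and the constants `key` and `nil`. The following pattern matches the graphs that contain `key`.

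```
@pattern
def Uses():
    return key()

@pattern
def Uses():
    return f(Uses(), var())

@pattern
def Uses():
    return f(var(), Uses())
```

Consider the tower $t_0=\mathtt{nil}$, $t_{i+1}=\mathtt f(t_i,t_i)$. The graph $t_i$ has $i+1$ nodes, yet `Uses` tries $2^i$ paths before failing.

### 2.1 Alternates as Conditionals

A better pattern can exploit the order of alternates. Suppose the first alternate consists of a test followed by $S$, and the second is $S'$. If nothing fails except such tests, the pair behaves as a conditional.

A pattern written in this style is a recursive program. It always succeeds, and it leaves its answer in a variable for the rewrite rule to inspect. We therefore consider two kinds of search pattern.

- A pattern **decides** `key` if the matcher succeeds on graphs that contain `key` and fails on the others.
- A pattern **finds** `key` if the matcher always halts, and returns a substitution that binds a designated variable $z$ to `key` exactly when `key` occurs.

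The lower bound covers both kinds.

### 2.2 Hidden Lanes

The hard graphs contain long paths, which we call lanes. At each vertex of a lane, one edge continues the lane and the others fall into a large random pool. Pool vertices look like lane vertices, but never lead back to a lane.

We will show that crossing a lane requires either reading $n^{\Omega(1)}$ vertices or exhausting more alternatives than time allows. We then replace every vertex by a lane of its own and repeat. In effect, each round multiplies the cost by $n^{\Omega(1)}$. For a fixed pattern, it multiplies the number of layers only by a power of $\log n$, so there is room for $\Omega(\log n/\log\log n)$ rounds.

## 3 Theory

Section 3.1 recalls the matcher and states the bound. Section 3.2 cuts its computations into pieces with short descriptions. Section 3.3 builds the graphs, and Section 3.4 combines the two. Logarithms are to base 2.

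### 3.1 Graphs, Patterns and Matching

A *graph* is a term whose equal subterms are identified. Its *nodes* are its distinct subterms. Each node carries a distinct number, its `id`.

An attribute is *local* if it is a function of the node's operator and `id`. Guards may be arbitrary predicates of local attributes. Shapes and element types are local when all tensors have the same ones. Some restriction is necessary, because CorePyPM would otherwise allow an attribute that says whether `key` occurs.

We allow all the patterns of CorePyPM [1, Appendix A]:

$$p ::= x \mid o(\bar p) \mid F(\bar p) \mid p\,\|\,p' \mid p;\mathtt{guard}(g) \mid \exists x.p \mid p;(p'\approx x) \mid \mu P(\bar x)[\bar y].p \mid P(\bar y).$$

Here $o$ is an operator and $F$ is a function variable. Each execution of $\exists$ introduces a fresh variable, as PyPM's `var()` does.

A running state consists of a substitution $\theta$ for both kinds of variable, a backtracking stack $stk$, and a list $k$ of actions. Initially $k=[\mathtt{match}(p,\mathit{root})]$ and the other components are empty. A step removes the first action of $k$ and proceeds as follows.

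- $\mathtt{match}(x,t)$ binds $x$ to $t$ if $x$ is unbound, and otherwise tests $\theta(x)=t$.
- $\mathtt{match}(o(\bar p),t)$ tests the operator of $t$ and pushes one match action for each child. A function variable in place of $o$ is bound to the operator or compared with it. If the step pushes actions for children, we say that it **opens** $t$.
- $\mathtt{match}(p\|p',t)$ saves $(\theta,\mathtt{match}(p',t)::k)$ on $stk$ and pushes $\mathtt{match}(p,t)$.
- A guarded, existential or constrained pattern pushes $\mathtt{match}(p,t)$ followed by one more action. That action, respectively, tests $g$, checks that $x$ is bound, or pushes $\mathtt{match}(p',\theta(x))$.
- A recursive pattern is unfolded once.

When a test fails, the matcher pops and resumes the top entry of $stk$, or fails if there is none. A step that needs the value of an unbound variable is stuck. We count steps, so comparing two subgraphs has unit cost.

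**Theorem 1 (Search Lower Bound).** *There are constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $p$ be a pattern of size $m\le n^{1/1000}$ whose guards use local attributes. Then there are two graphs with at most $n$ nodes, exactly one of which contains `key`, on which the runs of the matcher agree for their first $T$ states, where*

$$T\ \ge\ n^{\gamma\log n/\log(m\log n)}.$$

*In particular, if $p$ finds or decides `key` on these two graphs, it takes at least $T$ steps on each.*

Here nodes of the two graphs are identified by `id`. If one run has at most $T$ states, the two runs agree entirely.

For the rest of the section, fix $n$ and $p$ and put

$$\ell=\lceil\log n\rceil,\quad s=3m\ell^4,\quad r=7s^2,\quad h=\lfloor(\log n)/200\rfloor,$$

$$Q=4^h,\quad D=Q^{10},\quad W=D^3,\quad K=\left\lfloor\frac{\log n}{2\log(r+1)}\right\rfloor,\quad \Delta=Kh,\quad T=\lfloor2^{\Delta/3}\rfloor.$$

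Since $\log(r+1)=O(\log(m\log n))$, this $T$ is as large as claimed. For large $n$ we also have

$$\Delta\le\ell^2,\qquad (m+1)(\Delta+1)\le2^h,\qquad \max(r,K,2^{11})\le Q\le2^s,\qquad T\le2^s. \tag{1}$$

### 3.2 Branches and Fragments

**Branches.** Forget $stk$, and let a step on an alternate take either side. A *branch* is a finite sequence of non-failing steps from the initial state. We write it as a word, with the letter 2 for a step that takes a right alternate and 1 for any other step.

Order words lexicographically, with each word before its extensions. The *rank* of a branch is the number of branches less than or equal to it. The matcher traverses the tree of branches in preorder, one branch per step. Hence **the running states among its first $T$ states come from branches of rank at most $T$**. Such a branch has fewer than $T$ steps.

**Calls.** Every action comes from a position in $p$, with variables renamed. Its *call* records:

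- the kind of action, its position, and its node if it has one;
- the values of the at most $m$ variables in scope, each a node, an operator or "unbound";
- which of those variables have been identified by parameter passing.

Until the action and everything it pushes have been executed, the possible steps depend only on the call and the graph. They affect the rest of the branch only through the final values of these variables, which we call the *answer*. Over a fixed set of at most $n$ nodes, there are at most $4m\cdot m^m(n+4)^{m+1}\le n^{6m}$ calls, and at most $n^{6m}$ answers.

**Fragments.** Take a nonempty branch of rank at most $T$. Make each step a child of the step that pushed its action. This gives a binary tree whose preorder is the branch.

A binary tree with $N\ge2$ vertices has an edge whose removal leaves two parts of size at most $3N/4$: take the edge from a centroid to its largest component. Split the tree in this way recursively, down to single steps. All parts that arise, including the whole tree, are *fragments*.

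The *height* of a fragment is its height in this hierarchy of splits. It is at most $\log_{4/3}T\le\Delta$.

A *hole* of a fragment is a step outside it whose parent is inside it. Each split adds at most one hole, so there are at most $\Delta$ holes. Between the first and last steps of a fragment, the branch consists of steps of the fragment and complete executions of holes. Count each such execution as one position. The *interface* of the fragment records the call of its first step, and the position, call and answer of each of these holes.

The nodes in the first call and in the answers are the *interface nodes*. By (1), there are at most $2^h$ of them. For large $n$, the number of possible interfaces is at most

$$n^{6m}(1+Tn^{12m})^{\Delta}\le2^{2m\ell^4}. \tag{2}$$

**Replay.** To *replay* an interface along a word, start with its first call as the only action.

- At a recorded hole position, require the letter 1 and the recorded call. Then remove the action and adopt the recorded answer.
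- At any other position, take the step given by the letter.

The word is *valid* on a graph if all of this succeeds.

**Lemma 2 (Replay).** *Let $\Phi$ be a fragment of a branch of rank at most $T$. Its steps are the replay of its interface along a valid word $\omega$. Moreover:*

*(a) at most $T$ valid words are less than or equal to $\omega$;*

*(b) each node that $\Phi$ opens is an interface node or a child of a node that $\Phi$ opened earlier.*

*Proof.* The first claim holds because an execution depends only on its call and is seen afterwards only through its answer.

For (a), expand any valid word as follows. Prepend the part of the given branch that precedes $\Phi$. Then replace each hole letter by the word that executes that hole in the given branch. The calls agree, so the result is a branch.

Expansion preserves proper prefixes. It also preserves the first difference between two words, which cannot be at a hole. So it is strictly increasing. The expansion of $\omega$ is a prefix of the given branch and therefore has rank at most $T$.

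For (b), a node can enter the replay only through the first call, an answer, or the opening of a parent. ∎

### 3.3 Blocks and Lanes

We first build *layered graphs*, whose elements we call vertices. Each vertex has a *row* of $D$ entries. An entry is a vertex of the next layer, `nil`, or `key`.

The layered graph $H_K$ has two layers, $\{\alpha\}$ and $\{\beta\}$, with rows $(\beta,\mathtt{nil},\dots,\mathtt{nil})$ and $(\mathtt{key},\mathtt{nil},\dots,\mathtt{nil})$. We obtain $H_{j-1}$ from $H_j$ by replacing each layer $U$ with a random **block** of layers $0,\dots,r$.

1. Layer 0 is a fixed copy $\{u_0:u\in U\}$ of $U$.
2. Each layer $i\ge1$ is a fixed set of $|U|+W$ vertices. Choose a uniform injection $u\mapsto u_i$ into it. The other $W$ vertices form its *pool*.
3. For each $u\in U$ and $i<r$, put $u_{i+1}$ at a uniform position in the row of $u_i$. Every remaining entry in layer $i$ is a uniform vertex of the pool of layer $i+1$.
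4. The row of $u_r$ is the row of $u$ in $H_j$, with each vertex $v$ replaced by $v_0$. Pool rows in layer $r$ contain only `nil`.

All choices use independent randomness. The vertex set $V_j$ of $H_j$ does not depend on them.

For $v\in V_0$, the **lane** of $v$ is $v$ itself. For $v\in V_j$ with $j\ge1$, it is the concatenation of the lanes of $v_0,\dots,v_r$. Write $\mathrm{first}(v)$ and $\mathrm{last}(v)$ for its ends.

**Lemma 3 (Lanes).** *For each $j$, the following hold.*

*(a) The lanes of the vertices of $V_j$ are disjoint paths in $H_0$. Each vertex of a lane except the first occurs only in the row of its predecessor.*

*(b) The row of $\mathrm{last}(v)$ is the row of $v$ in $H_j$, with each vertex $y$ replaced by $\mathrm{first}(y)$. The lanes of $V_j$, and all other rows of $H_0$, depend only on the choices made after $H_j$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. In $H_{j-1}$, the paths $v_0,\dots,v_r$ are disjoint, and $v_i$ occurs only in the row of $v_{i-1}$ for $i\ge1$. The rows of $H_j$ are used only in item 4. Combining these facts with (a) and (b) for $j-1$ gives both claims. ∎

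**The term graph.** Give each pair $(v,d)\in V_0\times\{1,\dots,D\}$ its own tag $\tau_{v,d}$, using an initial part of the sequence $\mathtt f(\mathtt{nil},\mathtt{nil})$, $\mathtt f(\mathtt{nil},\mathtt f(\mathtt{nil},\mathtt{nil}))$, and so on. Define

$$C_{v,d}=\mathtt f\big(\mathtt f(\tau_{v,d},E_{v,d}),\,C_{v,d+1}\big),\qquad C_{v,D+1}=\mathtt{nil}.$$

Here $E_{v,d}$ is entry $d$ of the row of $v$, with a vertex $y$ represented by $C_{y,1}$. We say that the $2D$ nodes $C_{v,d}$ and $\mathtt f(\tau_{v,d},E_{v,d})$ *belong to* $v$.

The tags make all these terms distinct. So nodes have fixed names, and their operators and equalities do not depend on the random choices. The number of nodes is at most

$$3D|V_0|+2\ \le\ 6D(r+1)^K(1+KW)+2\ =\ O(n^{0.9}\log n),$$

which is at most $n$ for large $n$. Fix their `id`s in advance. Numbering by layer and position even makes the `id`s a topological order.

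The input graph is the part below $C_{\mathrm{first}(\alpha),1}$. It contains `key`, whose only parent belongs to $\mathrm{last}(\beta)$. Replays are defined on the full set of nodes.

**Certificates.** Consider one block, with the rows used in item 4 fixed. A *certificate* prescribes the contents of at most $Q$ rows of the block, and we say that it *reads* those rows. An outcome of the block *satisfies* the certificate if it has the prescribed contents.

Fix $u\in U$ and a linearly ordered family of certificates, in which repetitions are allowed. An outcome $X$ **exposes** $u$ if, for every $e\in\{1,\dots,r\}$, it satisfies a certificate $\sigma_e$ such that:

- $X$ satisfies at most $T$ certificates less than or equal to $\sigma_e$;
- $\sigma_e$ reads the rows of $u_0,\dots,u_{e-1}$ and none of the rows of $u_e,\dots,u_r$.

**Lemma 4 (Hidden Lane).** *For every $u$ and every ordered family fixed in advance, the block exposes $u$ with probability at most $2^{-s}$.*

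A family may contain a guess for every possible lane. The lemma says that the right guess is unlikely to be among the first $T$ satisfied ones. Its proof is in Appendix A.

### 3.4 Proof of the Lower Bound

A fragment or replay **reads** $v\in V_j$ if it opens a node that belongs to $\mathrm{last}(v)$. The vertex $v$ is **given** to a fragment if some interface node belongs to a vertex on the lane of $v$.

*Proof of Theorem 1.* **Choosing the graph.** Fix $j\ge1$, a vertex $u\in V_j$ and an interface $I$. Fix all random choices except those of the block that replaces the layer of $u$. By Lemma 3(b) for $j-1$, a replay now depends only on the rows of the block vertices that it reads.

Form a family of certificates as follows. Whenever a word is valid for $I$ on some outcome, and its replay reads at most $Q$ block vertices, include the pair consisting of the word and the contents of those rows. Order the pairs by their words, breaking ties arbitrarily.

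On any outcome that satisfies such a certificate, its word is valid and has the same replay. An outcome therefore satisfies at most one certificate for each word.

By Lemma 4, $u$ is exposed for this family with probability at most $2^{-s}$. There are at most $n$ pairs $(j,u)$. By (2), the probability that some triple $(j,u,I)$ is exposed is at most

$$n\cdot2^{2m\ell^4}\cdot2^{-3m\ell^4}<1.$$

Fix a graph on which none is exposed.

**The invariant.** We prove the following statement by induction on $j$, for all fragments of branches of rank at most $T$.

> A fragment of height at most $jh$ reads a vertex of $V_j$ only if that vertex is given to it.

A fragment of height 0 is a single step. It can open only the node in its own call, which settles $j=0$.

Now let $\Phi$ have height at most $jh$, where $j\ge1$. It is a union of at most $2^h$ fragments of height at most $(j-1)h$. Each has at most $2^h$ interface nodes, and the lanes of $V_{j-1}$ are disjoint. By induction, $\Phi$ reads at most $4^h=Q$ vertices of $V_{j-1}$.

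Suppose that $\Phi$ reads a vertex $u\in V_j$ that is not given to it. By Lemmas 2(b) and 3(a), $\Phi$ reads each vertex of the lane of $u$, other than the first, only after reading its predecessor. Hence $\Phi$ reads all of $u_0,\dots,u_r$, and it first reads them in this order.

For $e=1,\dots,r$, cut the word of $\Phi$ just after it first reads $u_{e-1}$. This prefix gives a satisfied certificate that reads the rows of $u_0,\dots,u_{e-1}$ and none of the rows of $u_e,\dots,u_r$. By Lemma 2(a), at most $T$ satisfied certificates are less than or equal to it. So $u$ is exposed for the interface of $\Phi$, a contradiction.

**Conclusion.** A whole branch of rank at most $T$ is a fragment of height at most $Kh$. Its only interface node is the root, so $\beta$ is not given to it. By the invariant, it never opens the parent of `key`.

Obtain the second graph by replacing `key` with `nil` and keeping the other `id`s. The two runs agree until the parent of `key` is opened, so they agree for their first $T$ states. ∎

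## 4 Use of the Bound and Evaluation

We evaluate Theorem 1 by comparing it with what patterns can achieve. All results concern the worst case of the formal matcher. They make no claim about the C++ implementation or about typical models.

### 4.1 A Quasi-Polynomial Pattern

We first make Section 2.1 precise. A *statement* is a pattern that is matched against the root while a variable $\rho$ is bound to the root. The pattern $\rho;(S\approx\rho)$ starts the statement $S$. We write

$$[q\sim x]\ \text{ for }\ \rho;(q\approx x),\qquad\qquad S\cdot S'\ \text{ for }\ S;(S'\approx\rho).$$

Thus $S\cdot S'$ is sequencing. The statement $[y\sim x]$ assigns to $y$ if $y$ is unbound, and otherwise tests equality. A conditional is written

$$\big(\exists\bar y.\,[q\sim x]\cdot S\big)\ \|\ S',$$

where $q$ is a bound variable, a constant, or $\mathtt f(y_1,y_2)$ with $\bar y=y_1,y_2$.

Procedures become nested recursive patterns with an extra output parameter. Truth values are represented by the root and its left child, and one-node graphs are handled separately.

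In this translation only the tests of conditionals can fail, and each failure resumes that conditional's second side. So every first-order recursive program that inspects and compares nodes, and constructs no data, becomes a guard-free pattern with constant-factor overhead.

**Theorem 5 (Search Upper Bound).** *A guard-free pattern finds `key` in $n^{O(\log n)}$ steps on all graphs with $n\ge2$ nodes. A pattern whose only guards have the form $\neg(x.\mathtt{id}=y.\mathtt{id})$ decides `key` within the same bound.*

*Proof.* We use repeated doubling, as in [5, 2]. Patterns have no integer variables, so we begin by constructing a counter.

**Counters.** Let $N_0,N_1,\dots$ list the nodes by first occurrence in the preorder traversal of the unfolded term. The positions before the first occurrence of $N_{i+1}$ carry only $N_0,\dots,N_i$. Nodes along a path are distinct, so these positions have depth at most $i$. There are therefore fewer than $2^{i+1}$ of them.

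To test whether a node $y$ comes after $N_i$, traverse until $y$ or $N_i$ appears. To compute $N_{i+1}$, traverse until a node passes this test. This takes $O(4^i)$ steps. Represent a number $j$ by a pair $(N_i,N_{i+j})$. We decrement it by advancing the first component, and test for zero by equality.

**Balls.** We define a repetition-free list $L_j(u)$ of the nodes within distance $2^j$ of $u$, beginning with $u$. The list $L_0(u)$ contains $u$ and its children. To obtain $L_{j+1}(u)$, concatenate the lists $L_j(w)$ for $w\in L_j(u)$ and keep first occurrences.

These lists are never stored. Instead, a procedure $\mathrm{Next}_j(u,v)$ returns the cyclic successor of $v$ in $L_j(u)$.

With $O(n^2)$ calls to $\mathrm{Next}_j$ we can compute $w(y)$, the first $w\in L_j(u)$ such that $y\in L_j(w)$. To compute $\mathrm{Next}_{j+1}(u,v)$, run through the pairs $(w,y)$ of the concatenation that follow $(w(v),v)$. Return the first $y$ with $w=w(y)$, or $u$ if there is none. This takes $O(n^4)$ calls.

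**Search.** For $j=0,1,\dots$, test whether $L_j(\rho)$ is closed under children. If it is not, the graph has at least $2^j+2$ nodes, so $N_{j+1}$ exists and we continue. The loop stops with $j\le\lceil\log n\rceil$, so each counter operation costs $O(n^2)$.

Finally, scan $L_j(\rho)$. Bind $z$ to `key` if it appears, and to $\rho$ otherwise. The total cost is $n^{O(\log n)}$.

**Deciding.** Begin the second side of each conditional with the negation of its test. For an equality test this is an `id` guard. For an operator test it is an alternate over the other operators. End the pattern with $[\mathtt{key}\sim z]$. If this last test fails, every saved alternative fails within $O(1)$ steps, so the cost grows by a constant factor. ∎

### 4.2 Deciding Without Guards

The guards in the second half of Theorem 5 are necessary.

**Theorem 6 (Guard-Free Decision).** *A guard-free pattern that decides `key` takes at least $2^{i-1}$ steps on the tower $t_i$, for every $i\ge1$.*

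*Proof.* The matcher fails on $t_i$. So it visits every branch on $t_i$, and none is successful.

Put `key` at one leaf position $\pi$ of the unfolded tower, and take a successful branch on the resulting term. Replacing `key` by `nil` preserves equalities between subterms. Until this branch opens the parent of `key`, the replacement also preserves its operator tests. The branch must therefore open that parent, or it would succeed on $t_i$. Its prefix up to and including the first such step is a branch on $t_i$.

Label each term held along a branch by the position from which it was obtained. These labels evolve identically on the two inputs. So the prefix, run on $t_i$, determines the parent position of $\pi$. There are $2^{i-1}$ such positions, and hence at least that many branches. ∎

### 4.3 One More Transition

Extend the language by a pattern `commit`, which matches any node and discards the top entry of $stk$. This gives the matcher no new storage.

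**Theorem 7 (Search with Commit).** *With `commit`, a guard-free pattern finds `key` in $O(n^3)$ steps.*

*Proof.* Let $\mathit{skip}=\rho$ and $\mathit{fail}=[\mathtt{nil}\sim\rho]\cdot[\mathtt{key}\sim\rho]$. Define

$$\mathrm{Mark}(x)=\big([z\sim x]\cdot\mathtt{commit}\cdot\mathtt{commit}\cdot\mathit{fail}\big)\ \|\ \mathit{skip},$$

$$\mathrm{Main}=\mathrm{Walk}(\rho)\cdot\big([\mathtt{key}\sim z]\ \|\ [\rho\sim z]\big).$$

A node $x$ is *done* if $\mathrm{Mark}(x)$ is pending in the continuation. The procedure $\mathrm{Walk}(x)$ tail-calls $\mathrm{Walk}(y)$ on the first child $y$ that is not done. If there is no such child, it executes $[z\sim\rho]$ when $x=\rho$, and $\mathrm{Walk}(\rho)\cdot\mathrm{Mark}(x)$ otherwise.

In tail position, "if $y$ is done then $S$ else $S'$" is implemented by

$$\big([z\sim y]\ \|\ S'\big)\ \|\ S.$$

This saves $S$ and then $S'$, binds $z$ to $y$, and runs through the pending marks.

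- If $y$ is done, its mark discards its own alternative and $S'$. It then fails into $S$.
- If $y$ is not done, control reaches the final test. For $y=\mathtt{key}$ the pattern succeeds correctly. For any other child the test fails into $S'$.

Backtracking restores the marks and unbinds $z$.

Each walk from the root either ends the search or marks a new node. If $z$ is bound to $\rho$, then all other nodes are done and none is `key`, so the result is again correct. There are at most $n$ walks. Each makes $O(n)$ queries, and each query takes $O(n)$ steps. ∎

The lower bound fails here because `commit` lets the matcher skip branches. A branch that is reached early need no longer have small rank.

## 5 Related Work

Cutler et al. [1] define CorePyPM and prove its matcher sound with respect to a declarative semantics. They measure matching time on models, but give no worst-case bounds. Exponential traversal of shared terms is a familiar problem elsewhere. Selsam, Hudon and de Moura [6] address it with pointer operations and caching, and Avanzini and Dal Lago [7] obtain polynomial bounds from sharing and memoization. In logic programming the standard remedy is tabling [8], which would make `Uses` linear. Theorem 1 shows that rewriting the pattern cannot replace such a change to the matcher.

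Cook and Rackoff [2] introduced jumping automata, and Poon [3] added node names. Building hard graphs by recursive substitution, with an induction on progress at each level, is a method we take from this line of work [2, 4]. The exponent in [4] exceeds ours by a factor $\log\log n$, but requires space $O(n^{1-\delta})$.

For a deterministic machine with a single stack, one could try to combine [4] with Cook's small-space simulation of pushdown automata [9]. The matcher, however, saves whole stacks. Theorem 7 shows that no argument based only on this form of storage can prove our bound.

Cons-free programs are another close relative. Jones, Bhaskar, Kop and Simonsen [10] study those that run in polynomial time on strings. There the resulting class lies between LOGSPACE and PTIME, so proving recomputation unavoidable would separate those two classes. Our bound is unconditional because a pattern can obtain a node only by following edges to it. It implies no separation of complexity classes.

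Splitting a derivation into pieces with small interfaces is the classical technique of [11, 12]. Appendix A conditions on heavy events until none remain, an idea used for dense sources [13] and for sunflowers [14]. Here it is applied to the order of satisfied certificates, which is what handles backtracking. The `commit` transition is modeled on the instruction of that name in the parsing machine of Medeiros and Ierusalimschy [15].

## References

1. J. W. Cutler, A. Collins, B. Fan, M. Ravishankar and V. Grover. Pattern matching in AI compilers and its formalization. CGO 2025. Extended version, arXiv:2412.13398.
2. S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.* 9, 1980.
3. C. K. Poon. Space bounds for graph connectivity problems on node-named JAGs and node-ordered JAGs. FOCS 1993.
4. J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28, 1999.
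5. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.
6. D. Selsam, S. Hudon and L. de Moura. Sealing pointer-based optimizations behind pure functions. arXiv:2003.01685, 2020.
7. M. Avanzini and U. Dal Lago. On sharing, memoization, and polynomial time. arXiv:1501.00894, 2015.
8. H. Tamaki and T. Sato. OLD resolution with tabulation. ICLP 1986.
9. S. A. Cook. Deterministic CFL's are accepted simultaneously in polynomial time and log squared space. STOC 1979.
10. N. D. Jones, S. Bhaskar, C. Kop and J. G. Simonsen. Cons-free programs and complexity classes between LOGSPACE and PTIME. arXiv:2008.02932, 2020.
11. P. M. Lewis, R. E. Stearns and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. SWCT 1965.
12. W. L. Ruzzo. Tree-size bounded alternation. *J. Comput. Syst. Sci.* 21, 1980.
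13. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
14. R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.
15. S. Medeiros and R. Ierusalimschy. A parsing machine for PEGs. DLS 2008.

## A Technical Appendix

We prove Lemma 4. Suppose that the block exposes $u$ with probability greater than $2^{-s}$. For each exposing outcome $X$, fix witnesses $\sigma_1(X),\dots,\sigma_r(X)$. We will find a distribution on exposing outcomes whose witnesses are widely spread, yet are usually satisfied by one another's outcomes.

Put

$$\lambda=4Q^2,\qquad \varepsilon=2Q/D,\qquad \kappa=2^{1/s}.$$

By (1), we have $s\ge11$ and $\varepsilon\lambda^4=512/Q\le1/4$. We identify each row with its vertex.

### A.1 Erasing the Lane

By averaging, fix the vertices $v_i$ and their positions in rows for all $v\ne u$, keeping the probability of exposure above $2^{-s}$. For $i\ge1$, let $P_i$ be the remaining $W+1$ vertices of layer $i$. Call an entry in a layer before $r$ *free* if it has not been fixed. Let $\xi_i$ be the position of $u_i$ in the row of $u_{i-1}$.

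From $X$, form a random block $R$ as follows.

- For each $i\ge1$, consider the free entries in layer $i-1$ other than the one holding $u_i$. Overwrite each with $u_i$, independently with probability $1/(W+1)$.
- Fill the row of $u_r$ with `nil`.

Condition on $\xi$ and on the rows of $R$ before layer $i-1$. The entry holding $u_i$ is uniform on $P_i$. Given $u_i$, the other free entries of layer $i-1$ are now independent and uniform on $P_i$ as well.

Hence the free entries of $R$ are independent and uniform, and **$\xi$ is uniform on $\{1,\dots,D\}^r$ and independent of $R$**. The path $u_0,\dots,u_r$ is recovered by following $\xi$ in $R$.

Give each row $w$ an index $i(w)$ and a set $Z(w)\subseteq P_{i(w)}$.

- If $w$ lies in layer $i-1<r$, its index is $i$, and $Z(w)$ is the set of its free entries in $R$.
- If $w$ lies in layer $r$, its index is $r$, and $Z(w)=\{w\}\cap P_r$.

By construction,

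$$\text{row } w \text{ is the same in } X \text{ and } R \text{ unless } u_{i(w)}\in Z(w). \tag{3}$$

Call $R$ *sparse* if the following hold in every layer before $r$.

- No vertex occurs more than $Q$ times in one row.
- For distinct rows $w$ and $w'$, at most $Q$ entries of $w$ lie in $Z(w')$.

For a given pair of vertices, each condition fails with probability at most $(D^2/W)^Q=D^{-Q}$. The block has at most $(r+1)(Q+1)W\le D^4$ vertices. So $R$ fails to be sparse with probability at most $2D^{8-Q}\le2^{-s-2}$.

Let $A$ be the event that $X$ exposes $u$ and that every row read by its witnesses is the same in $X$ and $R$. The witnesses read at most $rQ$ rows, and none of these is the row of $u_r$. Given an exposing $X$, the event $A$ therefore has probability at least $1-rQD/(W+1)\ge1/2$.

We can thus fix a sparse $R$ such that

$$\Pr[A\mid R]\ge2^{-s-2}.$$

All probabilities below are conditional on this $R$. Sparseness has two consequences.

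**(S1)** Distinct rows with the same index satisfy $|Z(w)\cap Z(w')|\le Q$.

**(S2)** Let $i\ge2$, and let $Z\subseteq P_i$ be a set $Z(w)$ or a singleton. Given $\xi_1,\dots,\xi_{i-2}$, we have $u_i\in Z$ with probability at most $\varepsilon$.

To see (S2) for a row $w$ in layer $i-1$, note that $u_{i-1}=w$ has probability at most $Q/D$. From any other row, the next step enters $Z(w)$ with probability at most $Q/D$. For singletons, the first sparseness condition suffices.

### A.2 Choosing a Cell

A *cell* $C$ fixes a prefix $\xi_1,\dots,\xi_a$, where $0\le a\le r$. It also places at most one constraint on each index $i>a$. A constraint is either $u_i\in Z(w)$ for a row $w$ of index $i$, which has degree 1, or $u_i=v$, which has degree 2.

Let $\deg C$ be the total degree, and define

$$\mathrm{score}(C)=\Pr[A\wedge C]\cdot(D/\kappa)^a\cdot\lambda^{\deg C}.$$

Choose a cell of maximum score. The cell with no prefix and no constraints shows that this score is at least $2^{-s-2}$.

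**Claim 1.** *The prefix length satisfies $a\le6s^2$.*

Suppose $C$ has $c$ constraints at indices at least $a+2$. At least $c/2$ of these indices have the same parity. Applying (S2) to them in increasing order gives $\Pr[C]\le D^{-a}\varepsilon^{c/2}$. Since $\deg C\le2c+2$,

$$2^{-s-2}\ \le\ \kappa^{-a}\lambda^2(\varepsilon\lambda^4)^{c/2}\ \le\ 2^{-a/s}\cdot2^{4s+4}.$$

Thus $a\le5s^2+6s\le6s^2$. ∎

Put $e=a+s$, so that $e\le r$.

**Claim 2.** *The cell has no constraint at the indices $a+2,\dots,e$.*

Otherwise, let $i$ be the first such index. By (S2), at most $\varepsilon D^{i-a}$ values of $(\xi_{a+1},\dots,\xi_i)$ meet its constraint. Extend the prefix by the value that is most likely given $A\wedge C$, and drop the constraints at $a+1$ and $i$. The score is multiplied by at least

$$\frac{1}{\varepsilon D^{i-a}}\cdot(D/\kappa)^{i-a}\cdot\lambda^{-4}\ \ge\ \frac1{2\varepsilon\lambda^4}\ \ge\ 2.$$

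This contradicts maximality. ∎

Let $\nu$ be the distribution of $X$ given $A\wedge C$, and write $\sigma(X)=\sigma_e(X)$.

### A.3 Many Compatible Witnesses

**Claim 3.** *Under $\nu$, each value of $\sigma(X)$ has probability at most $2^{-s-3}$.*

Compare $C$ with the cells obtained by extending its prefix to length $e-1$. By Claim 2, this drops at most the constraint at $a+1$. Maximality then shows that each value of $(\xi_{a+1},\dots,\xi_{e-1})$ has $\nu$-probability at most

$$\lambda^2(\kappa/D)^{s-1}\le2\lambda^2D^{1-s}.$$

If $\sigma(X)=\sigma$, then $u_{a+1},\dots,u_{e-1}$ lie among the at most $Q$ rows that $\sigma$ reads. By sparseness, this leaves at most $Q^2$ choices for each successive $\xi_i$. So the probability of $\sigma$ is at most

$$2\lambda^2(Q^2/D)^{s-1}=32\,Q^{12-8s}\le2^{-s-3}.\qquad∎$$

**Claim 4.** *Fix $X$ in the support of $\nu$. An outcome $X'$ drawn from $\nu$ satisfies $\sigma(X)$ with probability at least $3/4$.*

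Write $u_i$ and $u'_i$ for the paths of $X$ and $X'$. Raising the degree of a cell by one multiplies its weight by $\lambda$, so maximality gives two bounds.

- At an unconstrained index $i>a$, each event $u'_i\in Z(w)$ has probability at most $1/\lambda$.
- At an index with a constraint of degree 1, each event $u'_i=v$ has probability at most $1/\lambda$.

Let $w$ be a row read by $\sigma(X)$, and let $i=i(w)$. Since $A$ holds, this row is the same in $X$ and $R$. We show that it differs between $X'$ and $R$ with probability at most $Q/\lambda$.

*Case 1: $u_i\in Z(w)$.* The witness does not read the row of $u_r$, so $w$ lies in layer $i-1$. Its row in $X$ contains $u_i$, which forces $w=u_{i-1}$. The witness reads this row, so $i\le e$.

- If $i\le a+1$, then $w=u'_{i-1}$ is also read by $\sigma(X')$. So it is the same in $X'$ and $R$.
- Otherwise, the index $i$ is unconstrained by Claim 2. By (3), the row differs with probability at most $1/\lambda$.

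*Case 2: $u_i\notin Z(w)$.* By (3), it suffices to bound the probability that $u'_i\in Z(w)$.

- If $i\le a$, or $i$ has a constraint of degree 2, then $u'_i=u_i$ and the probability is 0.
- If $i>a$ is unconstrained, the probability is at most $1/\lambda$.
- If the constraint at $i$ is membership in $Z(w_0)$, then $w_0\ne w$, because $u_i\in Z(w_0)$. By (S1), at most $Q$ values of $u'_i$ lie in both sets. So the probability is at most $Q/\lambda$.

The witness reads at most $Q$ rows, and $Q^2/\lambda=1/4$. ∎

*Proof of Lemma 4.* Draw $X$ and $X'$ independently from $\nu$. By symmetry, $\sigma(X)\le\sigma(X')$ with probability at least $1/2$. Let $M(X')$ be the set of certificates that $X'$ satisfies and that are less than or equal to $\sigma(X')$. By Claim 4,

$$\Pr[\sigma(X)\in M(X')]\ge1/4.$$

But $|M(X')|\le T\le2^s$, by the definition of a witness. Independence and Claim 3 bound the same probability by $2^s\cdot2^{-s-3}=1/8$. This contradiction proves the lemma. ∎
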